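# A direct proof of the limit theorem for kernel CUSUM statistics under gradual change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the asymptotic distribution of the kernel statistic that Nie and Nicolae (2021) use to detect and localize gradual changes. Existing arguments rest on functional central limit theorems. We give a self-contained proof that replaces the observations by Gaussian ones, one at a time, inside the statistic. It treats both sides of the change point together and works under weaker assumptions. It also corrects the explicit post-change limit, in which the maximum must be restricted to the maximizers of the population statistic.

## 1 Introduction

Suppose that the distribution of independent observations $Y_{1,T},\dots,Y_{T,T}$ stays fixed up to a rescaled time $\rho^*$ and then starts to drift. To decide whether the drift has begun by time $u$, Nie and Nicolae (2021) use a kernel CUSUM statistic $\widehat{\mathcal D}_T(u)$. Their main result, Theorem 4.4, gives its limit distribution, at rate $T$ when $u\le\rho^*$ and at rate $\sqrt T$ when $u>\rho^*$.

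Our proof rests on one observation. The quantity $(T\widehat{\mathcal D}_T(u))^{1/2}$ is a maximum of at most $T$ Hilbert norms. Such a maximum has a smooth approximation whose derivative bounds depend neither on the dimension nor on the size of the signal. A Taylor expansion therefore lets us make the data Gaussian. The Gaussian statistics for all $T$ can be built from one continuous path, and their limit can be computed path by path.

The proof quotes no central limit theorem, and it needs no tightness argument, finite-dimensional approximation or functional delta method. Beyond calculus and basic facts about Gaussian vectors, we use two textbook tools. Kolmogorov's continuity criterion is used to define the limit. Doob's $L^2$ inequality is used in one truncation step, which is unnecessary for bounded kernels.

## 2 Related Work

**The original proof.** Section C.3 of Nie and Nicolae (2021) treats the two regimes separately. Before the change, it quotes a Hilbert space invariance principle from Tewes (2017). After the change, it applies the martingale theorem of Brown (1971) to each coordinate and estimates the bias in several steps. It then recombines the coordinates to obtain a limit at a fixed split point.

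**Functional central limit theorems.** The shortest alternative we know combines two general results. One is an invariance principle for nonstationary arrays, such as that of Heinrichs and Rodríguez (2026). The other is the delta method for suprema (Cárcamo et al., 2020; see also Dette et al., 2020). That route is brief only when these results are quoted. Written out, it requires finite-dimensional convergence, tightness in time, control of the infinite-dimensional tail, and differentiation of the supremum. Our two lemmas replace the first three steps. The fourth becomes a deterministic argument due to Danskin (1966).

**Replacement methods.** Exchanging summands one at a time is the method of Lindeberg (1922); see Paulauskas and Račkauskas (1989) for its use in infinite dimensions. The closest work to ours is Chatterjee (2005), who combines it with a log-sum-exp approximation and treats the maximum of a scalar random walk. Chernozhukov et al. (2013) use the same smooth maximum for high-dimensional vectors. These ideas are theirs. Our adaptation applies the smooth maximum to regularized Hilbert norms and leaves the observations uncentered, so that one estimate handles both noise and bias.

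## 3 Problem Statement

Let $k(y,y')=\langle\phi(y),\phi(y')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space $\mathcal H$. For each $T$, the variables $X_t=X_{t,T}=\phi(Y_{t,T})$ are independent. For $u\in(0,1]$ and $n=\lceil Tu\rceil$, the statistic is

$$
\widehat{\mathcal D}_T(u)=\frac1{T^2}\max_{1\le j\le n}\Big\|\sum_{t\le j}X_t-\frac jn\sum_{t\le n}X_t\Big\|^2 .
$$

Let $P_w$ be the local distribution at time $w\in[0,1]$, with $P_w=P_0$ for $w\le\rho^*$, where $\rho^*\in(0,1]$. We assume that $\phi(Y)$ is square integrable under $P_w$, with mean $\mu(w)$ and covariance operator $\Sigma(w)$. Define

$$
\Delta(u,v)=\int_0^v\mu(w)\,dw-\frac vu\int_0^u\mu(w)\,dw,
\qquad
\mathcal D(u)=\max_{v\in[0,u]}\|\Delta(u,v)\|^2 ,
$$

and let $\mathcal E_u$ be the set of $v\in[0,u]$ attaining this maximum.

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\Sigma(0)$. The nonzero ones are also those of the centered kernel on $L^2(P_0)$, since the two operators are $J^*J$ and $JJ^*$ for $Jh=\langle h,\phi(\cdot)-\mu(0)\rangle$.

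## 4 Theory

We write $\|\cdot\|_1$ for the trace norm. It satisfies

$$
\|x\otimes x-y\otimes y\|_1\le\|x-y\|\,(\|x\|+\|y\|). \tag{1}
$$

**Assumption 1.** The variables $\|X_{t,T}\|^2=k(Y_{t,T},Y_{t,T})$ are uniformly integrable.

**Assumption 2.** For some $a>0$, uniformly in $w\in(0,1]$ and with $t=\lceil Tw\rceil$,

$$
\sqrt T\,\|\mathbb EX_t-\mu(w)\|+\|\operatorname{Cov}X_t-\Sigma(w)\|_1=O(T^{-a}).
$$

*Remark 4.1.* We take the statement and hypotheses of Nie and Nicolae's theorem as they are quoted and used in Sections B.1 and C of their supplement. These hypotheses include $\mathbb E_{P_0}k(Y,Y)<\infty$, a Lipschitz feature map, and local stationarity (Vogt and Dette, 2015) with a remainder bounded in $L^2$. The last two provide variables $Y_t(w)\sim P_w$ such that

$$
\big(\mathbb E\|X_{t,T}-\phi(Y_t(w))\|^2\big)^{1/2}\le C\,(|t/T-w|+1/T). \tag{2}
$$

Both of our assumptions follow. Taking $w=0$ in (2) bounds the $X_{t,T}$ in $L^2$, and hence also the $\phi(Y_t(w))$. Then (1) and Cauchy–Schwarz give Assumption 2 with $a=1/2$. For any $m$, all but finitely many $X_{t,T}$ lie within $2C/m$ in $L^2$ of some $\phi(Y_t(i/m))$, $1\le i\le m$. These variables have at most $m$ distinct laws, which gives Assumption 1. No further moment condition is needed, nor is their Assumption 3(iii) on the derivatives of $\mu$.

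**The limiting process.** By Assumption 2, $\mu$ and $\Sigma$ are uniform limits of step functions, so they are bounded and integrable. Let $W$ be the centered Gaussian process in $\mathcal H$ with independent increments and $\operatorname{Cov}W(v)=\int_0^v\Sigma(w)\,dw$. Every centered Gaussian vector $\zeta$ satisfies

$$
\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2. \tag{3}
$$

Thus $\mathbb E\|W(v)-W(v')\|^4\le C|v-v'|^2$, and Kolmogorov's criterion lets us take $W$ continuous. Put

$$
B(u,v)=W(v)-\frac vuW(u),\qquad G(v,u)=2\langle\Delta(u,v),B(u,v)\rangle .
$$

**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold as $T\to\infty$.*

*(1) For $u\in(0,\rho^*]$, with independent standard Brownian motions $W_l$,*

$$
T\big(\widehat{\mathcal D}_T(u)-\mathcal D(u)\big)\xrightarrow{d}L_0(u):=\max_{v\in[0,u]}\sum_l\lambda_l\Big(W_l(v)-\frac vuW_l(u)\Big)^2 .
$$

*(2) For $u\in(\rho^*,1]$,*

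$$
\sqrt T\big(\widehat{\mathcal D}_T(u)-\mathcal D(u)\big)\xrightarrow{d}L_1(u):=\max_{v\in\mathcal E_u}G(v,u).
$$

*Moreover, $L_1(u)$ is the maximum over all of $[0,u]$ of a centered Gaussian process with continuous paths.*

*Remark 4.3.* Nie and Nicolae write $L_1(u)$ as the maximum of $G(\cdot,u)$ itself over the whole interval (their Equation (36) and Section C.7). That formula is false in general.

Take $k(y,y')=yy'$ and $Y_{t,T}=[t/T-1/4]_+^2+e_t$, with independent fair signs $e_t$. These data are bounded and locally stationary, and their mean is continuously differentiable. Here $\Delta(1,v)=[v-1/4]_+^3/3-9v/64$, so $\mathcal E_1=\{5/8\}$. The limit is the nondegenerate centered normal variable $-\frac9{64}B(1,5/8)$. The unrestricted maximum is never negative, because $G(0,1)=0$.

The last sentence of Theorem 4.2 shows that their form of the limit does hold once the Gaussian process is chosen correctly.

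The consistency of their test and of their two estimators survives this correction.

**Corollary 4.1.** *Suppose also that $\mathcal D(u)>0$ for all $u>\rho^*$.*

*(1) If $\rho^*<1$, then $T\widehat{\mathcal D}_T(1)\to\infty$ in probability.*

*(2) Let $b_T\to\infty$ with $b_T/T\to0$, and consider the gap $ub_T-T\widehat{\mathcal D}_T(u)$ on the grid $\{1/T,\dots,1\}$. Let $\hat\rho$ be the fraction of grid points where it is nonnegative, and let $\check\rho$ be a maximizer. Both converge to $\rho^*$ in probability.*

## A Technical Proofs

**Notations.** Fix $u$ and let $n=\lceil Tu\rceil\le T$. For $x\in\mathcal H^n$, write $|x|=\max_j\|x_j\|$. Define a linear map $c:\mathcal H^n\to\mathcal H^n$ and a seminorm $N$ by

$$
c_j(x)=\sum_{t=1}^n\Big(\mathbb I(t\le j)-\frac jn\Big)x_t,\qquad N(x)=\frac{|c(x)|}{\sqrt T}.
$$

All coefficients of $c$ lie in $[-1,1]$, and $T\widehat{\mathcal D}_T(u)=N(X)^2$. Let $\mathcal G$ be the class of $g\in C^3(\mathbb R)$ with $|g'|,|g''|,|g'''|\le1$. The constant $C$ may change from line to line.

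### A.1 Technical Lemmas

**Lemma 1.** *The smooth function*

$$
f(x)=\log\sum_{j=1}^n\exp\sqrt{1+\|x_j\|^2}
$$

*satisfies $|x|\le f(x)\le|x|+1+\log n$. For an absolute constant $C$ and all $x,h\in\mathcal H^n$,*

$$
\Big|\frac{d^r}{ds^r}f(x+sh)\Big|\le C|h|^r,\qquad r=1,2,3.
$$

**Lemma 2.** *Let the $X_t$ satisfy Assumption 1. For each $T$, let $Z_1,\dots,Z_n$ be independent Gaussian vectors such that, for some $a>0$,*

$$
\max_{t\le n}\Big(\sqrt T\,\|\mathbb EX_t-\mathbb EZ_t\|+\|\operatorname{Cov}X_t-\operatorname{Cov}Z_t\|_1\Big)=O(T^{-a}). \tag{4}
$$

*Then $\sup_{g\in\mathcal G}|\mathbb Eg(N(X))-\mathbb Eg(N(Z))|\to0$.*

### A.2 Proof of Theorem 4.2

*Proof.* We drop $u$ from $\Delta$, $B$ and $G$, and write $\delta=\mathcal D(u)^{1/2}$. Set

$$
V_T(v)=\sqrt T\int_0^v\mu(w)\,dw+W(v),\qquad Z_t=\sqrt T\,\Big[V_T\Big(\frac tT\Big)-V_T\Big(\frac{t-1}T\Big)\Big].
$$

The $Z_t$ are independent and Gaussian. The mean and covariance of $Z_t$ are the averages of $\mu$ and $\Sigma$ over $((t-1)/T,t/T]$, so Assumption 2 gives (4).

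For $v\in(0,u]$ and $j=\lceil Tv\rceil$, telescoping gives

$$
T^{-1/2}c_j(Z)=V_T(j/T)-\frac jnV_T(n/T).
$$

The numbers $j/T$, $n/T$ and $j/n$ are within $1/n$ of $v$, $u$ and $v/u$, respectively. Since $\mu$ is bounded and $W$ is uniformly continuous, almost surely

$$
N(Z)=M_T+o(1),\qquad M_T:=\max_{v\in[0,u]}\|\sqrt T\,\Delta(v)+B(v)\|.
$$

Put $R_T=N(X)-\sqrt T\delta$. The class $\mathcal G$ is invariant under translation, so Lemma 2 yields

$$
\mathbb Eg(R_T)-\mathbb Eg(M_T-\sqrt T\delta)\to0 \tag{5}
$$

for every smooth, compactly supported $g$. Hence a finite almost sure limit of $M_T-\sqrt T\delta$ is also the limit in distribution of $R_T$. We find this limit and substitute it into the identity

$$
T\big(\widehat{\mathcal D}_T(u)-\mathcal D(u)\big)=R_T^2+2\sqrt T\,\delta R_T. \tag{6}
$$

**When $u\in(0,\rho^*]$.** Here $\Delta=0$, so $M_T=\max_v\|B(v)\|$ for every $T$. By (5), the quantity (6) converges in distribution to $\max_v\|B(v)\|^2$. On $[0,u]$, the coordinates of $W$ in an eigenbasis of $\Sigma(0)$ are $\sqrt{\lambda_l}\,W_l$. Parseval's identity gives part (1).

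**When $u\in(\rho^*,1]$.** If $\delta=0$, then $R_T=O_p(1)$ as above and $G=0$, so (6) gives the limit $0=L_1(u)$. Suppose that $\delta>0$. Expanding the square, we have along each path

$$
\frac{M_T^2-T\delta^2}{\sqrt T}=\max_{v\in[0,u]}\Big\{G(v)-\sqrt T\big(\delta^2-\|\Delta(v)\|^2\big)\Big\}+O(T^{-1/2}). \tag{7}
$$

The maximum is at least $L_1(u)$, because the subtracted term vanishes on $\mathcal E_u$. For $\theta>0$, the compact set $\{G\ge L_1(u)+\theta\}$ misses $\mathcal E_u$, so the expression in braces tends to $-\infty$ uniformly on it. Elsewhere that expression is below $L_1(u)+\theta$. Thus (7) tends to $L_1(u)$.

Dividing by $(M_T+\sqrt T\delta)/\sqrt T\to2\delta$ gives $M_T-\sqrt T\delta\to L_1(u)/(2\delta)$. Now (5) and (6) give the limit in part (2).

Finally, keep $G$ on the deterministic compact set $\mathcal E_u$, interpolate linearly across its gaps, and extend by constants to the ends of $[0,u]$. The resulting process is continuous. Each of its values is a fixed convex combination of values of $G$ on $\mathcal E_u$. It is therefore centered and Gaussian, with maximum $L_1(u)$. $\square$

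### A.3 Proof of Lemma 1

*Proof.* The bounds on $f$ follow from $\|x_j\|\le\sqrt{1+\|x_j\|^2}\le1+\|x_j\|$.

For the derivatives, rescale $s$ so that $|h|\le1$. Let $q(s)=\sqrt{1+\|x_j+sh_j\|^2}\ge1$. Differentiating $q^2$ three times gives

$$
qq'=\langle x_j+sh_j,h_j\rangle,\qquad qq''=\|h_j\|^2-(q')^2,\qquad qq'''=-3q'q''.
$$

Hence $|q'|\le1$, $|q''|\le1$ and $|q'''|\le3$. The first three derivatives of $e^q$ are therefore at most $7e^q$ in absolute value. Summing over $j$, the function $F(s)=e^{f(x+sh)}$ satisfies $|F^{(r)}|\le7F$ for $r\le3$. The first three derivatives of $\log F$ are fixed polynomials in the ratios $F^{(r)}/F$, so they are bounded. $\square$

### A.4 Proof of Lemma 2

*Proof.* **When third moments are bounded.** We first prove the conclusion for any two arrays $X,Z$, Gaussian or not, that have independent entries, uniformly bounded third moments, and satisfy (4). We may take the two arrays independent of each other.

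For $\varepsilon\in(0,1]$, put $N_\varepsilon(x)=\varepsilon f\big(c(x)/(\varepsilon\sqrt T)\big)$. By Lemma 1,

$$
|N_\varepsilon-N|\le\varepsilon(1+\log T).
$$

Fix $g\in\mathcal G$ and all coordinates of $x$ except $x_t=y$, and write $\psi(y)=g(N_\varepsilon(x))$. Moving $y$ by $h$ moves each $c_j(x)$ by at most $\|h\|$. By Lemma 1, the chain rule and $\varepsilon\le1$, the $r$-th derivative of $\psi$ in direction $h$ is bounded by $C\varepsilon^{1-r}T^{-r/2}\|h\|^r$ for $r=1,2,3$. Taylor's formula gives

$$
\psi(y)=\psi(0)+\langle b,y\rangle+\langle Qy,y\rangle+e(y),
$$

where $Q$ is self-adjoint and

$$
\|b\|\le\frac C{\sqrt T},\qquad \|Q\|_{\mathrm{op}}\le\frac C{\varepsilon T},\qquad |e(y)|\le\frac{C\|y\|^3}{\varepsilon^2T^{3/2}}.
$$

By (1) and (4), the operators $\mathbb E[X_t\otimes X_t]$ and $\mathbb E[Z_t\otimes Z_t]$ differ by $O(T^{-a})$ in trace norm. Since $\langle Qy,y\rangle=\operatorname{tr}(Q\,y\otimes y)$, we obtain

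$$
|\mathbb E\psi(X_t)-\mathbb E\psi(Z_t)|\le\frac CT\Big(\frac{T^{-a}}\varepsilon+\frac{T^{-1/2}}{\varepsilon^2}\Big).
$$

This bound is uniform in the fixed coordinates. Set them equal to $Z_1,\dots,Z_{t-1},X_{t+1},\dots,X_n$ and average over them, using independence. The differences telescope over $t\le n$, so

$$
|\mathbb Eg(N(X))-\mathbb Eg(N(Z))|\le C\Big(\varepsilon(1+\log T)+\frac{T^{-a}}\varepsilon+\frac{T^{-1/2}}{\varepsilon^2}\Big).
$$

With $\varepsilon=(\log T)^{-2}$, the right side tends to zero. Gaussian arrays with bounded second moments have bounded third moments by (3). For a bounded kernel the proof is therefore complete.

**The general case.** For $K>0$, let $\tau_K=\sup_{t,T}\mathbb E[\|X_t\|^2\,\mathbb I(\|X_t\|>K)]$. Write $X_t=X_t'+X_t''$, where $X_t''$ is $X_t\mathbb I(\|X_t\|>K)$ minus its mean. Then $X'$ is uniformly bounded. Let $(Z_t',Z_t'')$ be independent Gaussian pairs with the same mean and covariance as $(X_t',X_t'')$.

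The first case compares $X'$ with $Z'$, and $Z'+Z''$ with $Z$. For the remaining terms, note that $N(x)\le2T^{-1/2}\max_j\|\sum_{t\le j}x_t\|$. Doob's inequality, $\mathbb E\max_{j\le n}\|S_j\|^2\le4\mathbb E\|S_n\|^2$ for a martingale $S$, then gives

$$
\mathbb EN(X'')\le4\sqrt{\tau_K},\qquad \mathbb EN(Z'')\le4\sqrt{\tau_K}.
$$

Since $N$ is a seminorm and each $g\in\mathcal G$ is 1-Lipschitz, the supremum in the lemma has upper limit at most $8\sqrt{\tau_K}$. By Assumption 1, this tends to zero as $K\to\infty$. $\square$

### A.5 Proof of Corollary 4.1

*Proof.* Theorem 4.2 gives $\widehat{\mathcal D}_T(1)\to\mathcal D(1)>0$ in probability, which proves part (1).

For part (2), the triangle inequality gives, uniformly over the grid,

$$
\Big|\sqrt{T\widehat{\mathcal D}_T(u)}-\sqrt{T\mathcal D(u)}\Big|\le\frac2{\sqrt T}\max_{j\le T}\Big\|\sum_{t\le j}X_t-T\int_0^{j/T}\mu(w)\,dw\Big\|+O(T^{-1/2}).
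$$

The right side is $O_p(1)$ by Assumption 2 and Doob's inequality. The gap is therefore $ub_T-O_p(1)$ uniformly for $u\le\rho^*$.

Fix $\theta\in(0,\rho^*)$. The continuous function $\mathcal D$ is bounded away from zero for $u\ge\rho^*+\theta$. Since $b_T=o(T)$, the gap is negative at all such grid points with probability tending to one. Since $b_T\to\infty$, both estimators then lie within $\theta+2/T$ of $\rho^*$ with probability tending to one. $\square$

## References

Brown, B. M. (1971). Martingale central limit theorems. *Annals of Mathematical Statistics 42*(1), 59–66.

Cárcamo, J., A. Cuevas, and L.-A. Rodríguez (2020). Directional differentiability for supremum-type functionals: statistical applications. *Bernoulli 26*(3), 2143–2175.

Chatterjee, S. (2005). A simple invariance theorem. *arXiv:math/0508213*.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics 41*(6), 2786–2819.

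Danskin, J. M. (1966). The theory of max-min, with applications. *SIAM Journal on Applied Mathematics 14*(4), 641–664.

Dette, H., K. Kokot, and A. Aue (2020). Functional data analysis in the Banach space of continuous functions. *The Annals of Statistics 48*(2), 1168–1192.

Heinrichs, F. and L.-A. Rodríguez (2026). A functional central limit theorem for locally stationary time series in Banach spaces. *arXiv:2609.25791*.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift 15*, 211–225.

Nie, L. and D. Nicolae (2021). A nonparametric method for gradual change problems with statistical guarantees. *Advances in Neural Information Processing Systems 34*, with supplement.

Paulauskas, V. and A. Račkauskas (1989). *Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces*. Kluwer.

Tewes, J. (2017). *Change-point tests and the bootstrap under long- and short-range dependence*. Ph.D. thesis, Ruhr-Universität Bochum.

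Vogt, M. and H. Dette (2015). Detecting gradual changes in locally stationary processes. *The Annals of Statistics 43*(2), 713–740.
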